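# Aligning Explanations with the Data Manifold Is Harder Than Classification

Claude

*Autonomous unpublished manuscript*

## Abstract

Is it harder to align the gradient of a classifier with the data manifold than to classify? This question was left open by Bordt, Upadhyay, Akata and von Luxburg. We show that it is, and we determine by how much. We consider a $k$-dimensional manifold of $d$-pixel images, generated by a random network with one hidden layer, on which a linear classifier is both perfect and robust. Under the Learning With Errors assumption, no polynomial-time method is asymptotically better aligned with the tangent space than a random vector, even if it knows the generator. More generally, a robust classifier guarantees a mean squared alignment of $\rho^2/C_P$, where $\rho$ is its typical certified radius and $C_P$ is the Poincaré constant of the data. We prove that $\max\{\rho^2/C_P,\,k/d\}$ is asymptotically the best guarantee that efficient methods can offer. A version of this bound holds unconditionally for learners with subexponentially many samples. We also show that efficiently generated manifolds on which no small network is aligned exist if and only if one-way functions exist. Finally, for data in the unit ball, the transition between easy and intractable alignment occurs exactly at reach $1/\sqrt2$.

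## 1 Introduction

Bordt et al. [4] proposed that a feature attribution makes sense to a human to the extent that it lies in the tangent space of the data manifold. On their MNIST32 task, the fraction in tangent space is about $0.1$ for a random vector, $0.31$ for the gradient, $0.40$ for Input × Gradient, and $0.68$ after adversarial training. Their paper closes by asking what accounts for the remaining gap. A better architecture or algorithm might be waiting to be found, or alignment might be a harder problem than classification.

Existing negative results cannot decide this, because they concern particular models. For example, Theorem 1 of [4] exhibits a misaligned maximum-margin network, but it does not prevent another network from being aligned on the same data. We prove lower bounds that hold for all models and all explanation algorithms at once.

> **Main result:** There are smooth, well-conditioned data manifolds on which robust classification is trivial, while no efficient method produces explanations that are better aligned than random noise.

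**To see where the difficulty comes from**, note that a classifier has to extract one bit from an image, whereas an aligned explanation has to predict a direction in which the image can vary. If the hidden units of the generator compute $\cos\theta$, the tangent space depends on $\sin\theta$. The image determines the signs of these sines, but we show that no efficient algorithm can predict them.

**To make the separation precise**, we prove four theorems.

- On a standard model of random manifolds, we compute the best alignment achievable in polynomial time, including the leading constant (Sec. 4.1).
- If the generator is an unknown Gaussian process, beating this value takes exponentially many samples. This needs no hardness assumption (Sec. 4.2).
- If one-way functions exist, there are efficiently generated manifolds on which no polynomial-size network is aligned, however its weights are chosen. The assumption is also necessary (Sec. 4.3).
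- These obstructions disappear exactly when the reach exceeds $1/\sqrt2$ times the radius of the data (Sec. 4.4).

As a consequence, we identify how much alignment robustness guarantees (Sec. 5.1).

## 2 Related Work

**Alignment of gradients.** Shah et al. [23], Bordt et al. [4] and Melamed et al. [17] prove that certain two-layer networks have uninformative or off-manifold gradients. Srinivas et al. [25] relate alignment to off-manifold robustness and to the Bayes classifier. Lunk et al. [16] explain the sparsity of gradients after $\ell_\infty$-adversarial training. None of these works limits what an arbitrary method can achieve.

**Learning on manifolds.** Aamari and Levrard [1] give minimax rates for tangent space estimation in fixed dimension. These describe how fast a small angular error vanishes, whereas we rule out any advantage over a random vector. Kiani et al. [13] construct manifolds in $[0,1]^d$, with reach of smaller order than $\sqrt d$, on which the *labels* are hard to learn. Our labels are linear, and our threshold lies in the regime where reach and radius are comparable. Inverting a generative model is hard in the worst case [12], but this does not exclude partial alignment on typical images.

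**Cryptographic barriers.** Bubeck et al. [7] and Degwekar et al. [8] separate robust from standard classification, and [8] also derives one-way functions from such a separation. We separate alignment from robust classification. The link between periodic activations and lattice problems comes from continuous LWE [6, 24]. Our Lemma B.1 adapts the Gaussian lifting of Gupte et al. [10] and the modulus–dimension trade-off of Brakerski et al. [5].

**Random manifolds.** Our generator is the random Fourier feature approximation [20] of the Gaussian process latent variable model [15], which Lahiri et al. [14] use as a model of a typical smooth manifold. Adler et al. [2] compute the limiting reach of Gaussian embeddings of a fixed manifold. We need an estimate for finite networks whose latent dimension grows with $d$.

## 3 Overview of our approach: Alignment as a computational problem

### 3.1 Background

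**Alignment.** Manifolds are smooth, compact and without boundary, but not necessarily connected. For a $k$-dimensional manifold $\mathcal M\subset\mathbb R^d$ with tangent spaces $\mathcal T_x$, the measure of [4] is
$$\operatorname{frac}_x(E)=\|\operatorname{proj}_{\mathcal T_x}E\|/\|E\|,$$
with $\operatorname{frac}_x(0)=0$. We study $\mathbb E\operatorname{frac}_x(E)^2$, which equals $k/d$ for a uniformly random direction. Upper bounds carry over to the mean fraction by Jensen's inequality.

**Reach.** The reach of $\mathcal M$ is the largest $\tau$ such that every point at distance less than $\tau$ from $\mathcal M$ has a unique nearest point on it. By Federer [9, Theorem 4.18], the reach is at least $\tau$ if and only if
$$\operatorname{dist}(x'-x,\mathcal T_x)\le\frac{\|x'-x\|^2}{2\tau}\qquad\text{for all }x,x'\in\mathcal M.\tag{1}$$

All limits are taken as $d\to\infty$. A quantity is *negligible* if it is $d^{-\omega(1)}$.

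### 3.2 Which manifolds do we consider?

Fix $\epsilon\in(0,1/2)$, and let the parameters $k,R,a$ satisfy
$$d^\epsilon\le k\le d^{1-\epsilon},\qquad \sqrt k\le R\le d^{1/\epsilon},\qquad 1/d\le a\le1/\epsilon.$$
The latent code $z=(z_0,\dots,z_k)$ is uniform on the sphere $\mathcal Z$ of radius $R$ in $\mathbb R^{k+1}$. The choice $R=\sqrt k$ matches the scale of a standard Gaussian prior.

With $m=d^5$, draw independent weights $\omega_{ij}\sim\mathcal N(0,I_{k+1})$ and $b_{ij}\sim\mathrm{Unif}[0,2\pi)$, and denote them collectively by $W$. The decoder is
$$G(z)=\big(az_0,F_1(z),\dots,F_d(z)\big),\qquad F_i(z)=\sqrt{\frac2{dm}}\sum_{j=1}^m\cos\big(\langle\omega_{ij},z\rangle+b_{ij}\big).\tag{2}$$
The image is $x=(x_0,\dots,x_d)=G(z)$, the label is $y=\operatorname{sign}z_0$, and $\mathcal M=G(\mathcal Z)$. We write $e_0$ for the unit vector of coordinate $0$ and put
$$\alpha=a/\sqrt{1+a^2}.$$

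### 3.3 What may an explanation method do?

Images have finite bit depth. Fix any constant $c\ge2$ and let $h=d^{-c}$. The stored image $\hat x$ replaces each pixel by the midpoint of its cell $[jh,(j+1)h)$.

An *efficient method* is a family of randomized polynomial-size circuits, chosen before $W$ is drawn. It receives $W$ and $\hat x$ and returns a nonzero vector $E$, which we normalize to unit length. Weights and other real numbers are handled with polynomially many bits.

Since it knows $W$, such a method can generate training data together with latent codes and tangent spaces. It can search over architectures, train adversarially, fit an autoencoder or a diffusion model, and apply any post-hoc algorithm. We do not even require that $E$ be faithful to a classifier.

**Assumption (LWE).** For every constant $C$ there is a noise distribution on $[-\lambda^{-C},\lambda^{-C}]$ with the following property. Let $s\in\{\pm1\}^\lambda$ and $v_j\in[0,1)^\lambda$ be uniform, and let $\chi_j$ be independent noise terms. Then polynomial-size circuits distinguish
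$$\big(v_j,\ \langle v_j,s\rangle+\chi_j \bmod 1\big)_{j\le\lambda^C}$$
from uniformly random pairs only with advantage $\lambda^{-\omega(1)}$.

This is Learning With Errors with binary secrets, written on the torus. It follows from the hardness of standard decisional LWE with polynomial moduli and inverse-polynomial noise rates [5, 18], which is in turn supported by worst-case lattice problems [22]. To pass from modulus $q$ to the torus, divide by $q$ and add uniform noise from $[0,1/q)$ to every entry.

## 4 Results

### 4.1 On a random manifold, efficient methods do not improve on trivial explanations

**Theorem 1 (Alignment is computationally harder than robust classification).** *Consider the problem of Sec. 3.2.*

*(a) Except with negligible probability over $W$, $\mathcal M$ is an embedded sphere with reach at least $1/\sqrt3-o(1)$. On this event, there is a smooth classifier with zero error whose gradient is almost surely nonzero and exactly tangent.*

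*(b) The linear classifier $f(x)=x_0$ has zero error. Its robustness radius $|x_0|$ has root mean square $\rho=aR/\sqrt{k+1}$.*

*(c) Under LWE, every efficient method satisfies*
$$\mathbb E\operatorname{frac}_x(E)^2\le(1+o(1))\,\mathbb E\Big[\alpha^2E_0^2+\frac kd(1-E_0^2)\Big]+o\Big(\frac kd\Big)\le(1+o(1))\max\Big\{\alpha^2,\frac kd\Big\}.\tag{3}$$
*The expectation is over $W$, $z$ and the randomness of the method.*

*(d) The last bound is asymptotically attained by the better of two explanations: the gradient of the linear classifier and a random vector.*

For $a=1/d$ and $R=d\sqrt{k+1}$ we obtain the main result. The robustness radius is $\rho=1$, which is comparable to the norm of a typical image. Empirical risk minimization over the rules $\operatorname{sign}x_i$ reaches any fixed accuracy from $O(\log d)$ examples. Nevertheless, every efficient explanation has mean fraction in tangent space at most $(1+o(1))\sqrt{k/d}$. This is the random baseline of [4].

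For constant $a$, the optimal alignment $\alpha$ can be any number in $(0,1)$. An intermediate value such as $0.68$ can therefore be the best that efficient methods achieve, although a perfectly aligned classifier exists. The proof is in Appendices A and B.

### 4.2 Without the decoder, alignment takes exponentially many samples

We now pass to infinite width. Replace $F_i$ by $d^{-1/2}g_i$, where the $g_i$ are independent centered Gaussian processes on $\mathbb R^{k+1}$ with covariance $e^{-\|z-z'\|^2/2}$.

**Theorem 2 (Alignment is statistically harder than robust classification).** *For this decoder, parts (a), (b) and (d) of Theorem 1 remain true. The bound (3) holds for every measurable method that receives at most $e^{k/20}$ independent labeled images and the test image, all at infinite precision.*

Classification still takes $O(\log d)$ examples. The proof is in Appendix C.

### 4.3 The right architecture need not exist

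Theorem 1 leaves open that a small aligned network exists but cannot be found. We now exclude this for a different family of manifolds.

Call a family of distributions on manifolds *efficiently generated* if a polynomial-size circuit maps bit strings to pairs of vectors with two properties:

- For every input, the two outputs are within $1/d$ of a point of the manifold and of a unit tangent vector at that point, respectively.
- For uniform input, the law of the first output is within negligible total variation distance of the law of $\hat x$.

This formalizes the generative approach of [4], in which tangent vectors are obtained by differentiating a decoder. One-way functions are understood with respect to polynomial-size circuits, both for evaluation and for inversion.

**Theorem 3 (Manifolds without small aligned networks exist if and only if one-way functions exist).** *Fix $0<\tau<1/\sqrt2$ and let $1\le k\le d^{1-\epsilon}$. The following are equivalent.*

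*(i) One-way functions exist.*

*(ii) For all large $d$, there is an efficiently generated distribution on a $k$-dimensional manifold with reach at least $\tau$ in the unit ball of $\mathbb R^d$, such that every polynomial-size circuit family with nonzero outputs satisfies*
$$\big|\,\mathbb E\operatorname{frac}_x(E(\hat x))^2-k/d\,\big|\le d^{-\omega(1)}.$$

The circuit in (ii) may depend arbitrarily on the manifold. The statement therefore covers the gradient of every polynomial-size network computed with polynomially many bits, even after unlimited training on unlimited data. It holds for all labels, including the linear rule $y=\operatorname{sign}x_1$. The manifold is a union of nearly orthogonal spheres. The proof is in Appendix D.

### 4.4 Alignment has a sharp threshold at reach $1/\sqrt2$

Can enough regularity rule out these examples? Call a family of distributions *spread out* if two independent images are within distance $1/d$ with probability $o(1)$. This only prevents rounding from erasing the differences between images. The *nearest-neighbor explanation* is the vector from $\hat x$ to the closest of $n$ stored training images.

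**Theorem 4 (The threshold for alignment is reach $1/\sqrt2$).** *Consider spread-out distributions on $k$-dimensional manifolds with reach at least $\tau$ in the unit ball of $\mathbb R^d$, where $\tau$ is fixed.*

*(a) Let $\tau>1/\sqrt2$. For every $k=k(d)$, the nearest-neighbor explanation with $n=1$ satisfies*
$$\mathbb E\operatorname{frac}_x(E)^2\ge1-\frac1{2\tau^2}-o(1).$$
*For fixed $k$ and $\delta>0$, it achieves $1-\delta-o(1)$ with a sample size $n(k,\tau,\delta)$ that does not depend on $d$.*

*(b) Let $\tau<1/\sqrt2$ and assume that one-way functions exist. For every $1\le k\le d^{1-\epsilon}$, there is such a distribution on which no polynomial-size circuit family exceeds $(1+o(1))k/d$.*

*(c) Let $\tau<1/\sqrt2$ and assume LWE. There is a random decoder that generates such a distribution on a connected curve, except with negligible probability, and for which no efficient method exceeds $(1+o(1))/d$.*

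In every fixed intrinsic dimension, the alignment that can be guaranteed thus jumps from $0$ to $1$ at $\tau=1/\sqrt2$. The proof is in Appendix E.

The explanation in (a) is also a gradient. Let $S$ be the training set and $\hat y$ any classifier with values $\pm1$. The logit $\hat y(x)e^{-\operatorname{dist}(x,S)^2}$ makes the same predictions as $\hat y$. Its gradient is parallel to the nearest-neighbor explanation wherever $\hat y$ is locally constant and the neighbor is unique.

## 5 Consequences for gradient-based explanations

### 5.1 Robustness guarantees a precise amount of alignment

In the experiments of [4], adversarial training improves alignment without making it perfect. We can quantify what robustness alone guarantees. Let $C_P$ be the Poincaré constant of the data, that is, the smallest number such that $\operatorname{Var}\varphi\le C_P\,\mathbb E\|\nabla_{\mathcal M}\varphi\|^2$ for all smooth $\varphi$ on $\mathcal M$. Such inequalities have been applied to input gradients before, for example in [19].

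If $f$ is $1$-Lipschitz, then $|f(x)|$ is a certified robustness radius. If $f$ is also centered, the root mean square of this radius is $\rho=\sqrt{\operatorname{Var}f}$.

**Corollary 5 (The guarantee from robustness is optimal).** *On every data manifold, every $1$-Lipschitz, continuously differentiable $f$ with variance $\rho^2$ satisfies*
$$\mathbb E\operatorname{frac}_x(\nabla f)^2\ge\rho^2/C_P.$$
*For the linear classifier of Theorem 1, $\rho^2/C_P=(1+o(1))\alpha^2$ except with negligible probability. Hence, under LWE, the best value that efficient methods achieve on that problem is $(1+o(1))\max\{\rho^2/C_P,\,k/d\}$.*

*Proof.* Since $\|\nabla f\|\le1$, we have $\operatorname{frac}_x(\nabla f)\ge\|\nabla_{\mathcal M}f\|$, which gives the first claim.

The latent sphere has Poincaré constant $R^2/k$. By Lemma A.1, the decoder stretches squared lengths by at most $1+a^2+o(1)$. Thus $C_P\le(1+a^2+o(1))R^2/k$ and $\rho^2/C_P\ge(1-o(1))\alpha^2$. The reverse inequality follows from the first claim and (6) in Appendix B with $E=e_0$. ∎

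### 5.2 Realistic edits are just as hard

Counterfactual explanations ask for a small change that keeps the image realistic. Call $v$ a *realistic edit* of $x$ if $0<\|v\|\le1/4$ and $\operatorname{dist}(x+v,\mathcal M)\le\|v\|/4$.

If the reach is at least $1/2$, applying (1) to the point of $\mathcal M$ nearest to $x+v$ gives
$$\operatorname{dist}(v,\mathcal T_x)\le\|v\|/4+(5\|v\|/4)^2\le\tfrac{41}{64}\|v\|.$$
Hence $\operatorname{frac}_x(v)^2>1/2$. By Theorem 1 and Markov's inequality, an efficient method finds a realistic edit with probability at most $(2+o(1))\max\{\alpha^2,k/d\}$. The same method can generate new realistic images at will.

## 6 Conclusion

Alignment with the data manifold is harder than classification in running time, in sample size and in network size. No architecture or training algorithm can close the gap on all smooth manifolds.

We do not claim that natural images are hard instances. If a decoder has an efficient and accurate encoder, attributions can simply be projected onto its tangent spaces. Our results show that such structure is an additional assumption, which does not follow from smoothness, robust classification or knowledge of the generator. The results are asymptotic, and the computational lower bounds concern images with $O(\log d)$ bits per pixel. It remains to understand which properties of natural images make alignment tractable below the reach threshold.

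### References

[1] E. Aamari and C. Levrard. Nonasymptotic rates for manifold, tangent space and curvature estimation. *Annals of Statistics*, 2019.

[2] R. Adler, S. Krishnan, J. Taylor and S. Weinberger. Convergence of the reach for a sequence of Gaussian-embedded manifolds. arXiv:1503.01733.

[3] J.-D. Boissonnat, A. Lieutier and M. Wintraecken. The reach, metric distortion, geodesic convexity and the variation of tangent spaces. *J. Applied and Computational Topology*, 2019.

[4] S. Bordt, U. Upadhyay, Z. Akata and U. von Luxburg. The manifold hypothesis for gradient-based explanations. arXiv:2206.07387.

[5] Z. Brakerski, A. Langlois, C. Peikert, O. Regev and D. Stehlé. Classical hardness of learning with errors. *STOC*, 2013.

[6] J. Bruna, O. Regev, M. J. Song and Y. Tang. Continuous LWE. *STOC*, 2021.

[7] S. Bubeck, Y. T. Lee, E. Price and I. Razenshteyn. Adversarial examples from computational constraints. *ICML*, 2019.

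[8] A. Degwekar, P. Nakkiran and V. Vaikuntanathan. Computational limitations in robust classification and win-win results. *COLT*, 2019.

[9] H. Federer. Curvature measures. *Transactions of the AMS*, 1959.

[10] A. Gupte, N. Vafa and V. Vaikuntanathan. Continuous LWE is as hard as LWE & applications to learning Gaussian mixtures. *FOCS*, 2022.

[11] J. Håstad, R. Impagliazzo, L. Levin and M. Luby. A pseudorandom generator from any one-way function. *SIAM J. Computing*, 1999.

[12] F. Duman Keles and C. Hegde. On the fine-grained hardness of inverting generative models. arXiv:2309.05795.

[13] B. Kiani, J. Wang and M. Weber. Hardness of learning neural networks under the manifold hypothesis. arXiv:2406.01461.

[14] S. Lahiri, P. Gao and S. Ganguli. Random projections of random manifolds. arXiv:1607.04331.

[15] N. Lawrence. Probabilistic non-linear principal component analysis with Gaussian process latent variable models. *JMLR*, 2005.

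[16] Y. Lunk, A. Y. Krasnopolsky, D. Garreau and L. Bungert. Explaining the saliency map sparsity of adversarially-trained neural networks. arXiv:2610.10666.

[17] O. Melamed, G. Yehudai and G. Vardi. Adversarial examples exist in two-layer ReLU networks for low dimensional linear subspaces. *NeurIPS*, 2023.

[18] D. Micciancio. On the hardness of learning with errors with binary secrets. *Theory of Computing*, 2018.

[19] M. Munn, B. Dherin and J. Gonzalvo. A margin-based multiclass generalization bound via geometric complexity. arXiv:2405.18590.

[20] A. Rahimi and B. Recht. Random features for large-scale kernel machines. *NeurIPS*, 2007.

[21] R. Rankin. The closest packing of spherical caps in $n$ dimensions. *Proc. Glasgow Mathematical Association*, 1955.

[22] O. Regev. On lattices, learning with errors, random linear codes, and cryptography. *J. ACM*, 2009.

[23] H. Shah, P. Jain and P. Netrapalli. Do input gradients highlight discriminative features? *NeurIPS*, 2021.

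[24] M. J. Song, I. Zadik and J. Bruna. On the cryptographic hardness of learning single periodic neurons. *NeurIPS*, 2021.

[25] S. Srinivas, S. Bordt and H. Lakkaraju. Which models have perceptually-aligned gradients? An explanation via off-manifold robustness. *NeurIPS*, 2023.

[26] R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.

[27] A. Yao. Theory and applications of trapdoor functions. *FOCS*, 1982.

## A Geometry of the random decoder

We treat the decoders of Theorem 1 and Theorem 4(c) together. In both cases, $F=(F_1,\dots,F_d)$ is given by (2).

- **Sphere.** The latent space and weights are those of Sec. 3.2. Put $\kappa(t)=e^{-t^2/2}$.
- **Circle.** The latent code is uniform on $\mathcal Z=\mathbb R/L\mathbb Z$ with $L=2^{\lceil\sqrt d\rceil}$. The frequencies are drawn from $(2\pi/L)\mathbb Z$ with probabilities proportional to $\omega^2e^{-\omega^2/2}$. The decoder is $G=F$, so there is no pixel $0$, and we set $k=1$ and $a=\alpha=z_0=E_0=0$. Put $\kappa(t)=(1-t^2)e^{-t^2/2}$.

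Let $D$ be the geodesic diameter of $\mathcal Z$. Let $\nu=-\kappa''(0)$, which is $1$ for the sphere and $3$ for the circle.

**Lemma A.1.** *There is a deterministic $\eta=o(1)$ such that the following holds except with negligible probability. For every unit-speed geodesic $z(\cdot)$ of $\mathcal Z$, the curve $\gamma=F\circ z$ satisfies*
$$\big|\langle\gamma^{(p)}(s),\gamma^{(q)}(t)\rangle-(-1)^q\kappa^{(p+q)}(s-t)\big|\le\eta\tag{4}$$
*for all $s,t\in[0,D]$ and $p,q\in\{0,1,2\}$. The same is true for the decoder of Theorem 2.*

*Proof.* **The mean.** We have $\mathbb E\langle\gamma(s),\gamma(t)\rangle=\mathbb E\cos\langle\omega,z(s)-z(t)\rangle=:\kappa_d(s-t)$. We claim that $\|\kappa_d-\kappa\|_{C^4[-D,D]}\to0$.

For the sphere, $\kappa_d=e^{-\varphi}$ with $\varphi(t)=R^2(1-\cos(t/R))$. As $R\to\infty$, $\varphi$ converges to $t^2/2$ in $C^4$ on compact sets. On $[-\pi R,\pi R]$ we have $\varphi\ge2t^2/\pi^2$ and $|\varphi'|\le|t|$, and the next three derivatives are bounded by $1$. The derivatives of $\kappa_d$ up to order four are therefore $O((1+t^4)e^{-2t^2/\pi^2})$, which proves the claim.

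For the circle, Poisson summation gives $\kappa_d(t)=\sum_{j}\kappa(t+jL)/\sum_j\kappa(jL)$, and the claim follows from the decay of $\kappa$.

**Concentration.** Fix the geodesic and $s,t,p,q$, and let $\delta=d^{-\epsilon/4}$. We condition on all frequencies having norm at most $3\sqrt d$. This event has probability $1-e^{-\Omega(d)}$. Conditioning preserves independence and changes the means by $e^{-\Omega(d)}$.

Write $\psi_{ij}(s)=\exp(\mathrm i\langle\omega_{ij},z(s)\rangle)$, so that $|\psi^{(p)}_{ij}|=O(d)$ for $p\le2$. Averaging over the biases gives
$$\mathbb E_b\big[d\,\gamma_i^{(p)}(s)\gamma_i^{(q)}(t)\big]=\frac1m\sum_j\operatorname{Re}\Big(\psi_{ij}^{(p)}(s)\overline{\psi_{ij}^{(q)}(t)}\Big).$$
The summands are $O(d^2)$ and $m=d^5$. By Hoeffding's inequality, this average is within $\delta$ of its mean except with probability $e^{-\Omega(d\delta^2)}$. We apply this to every $i$, and also with $(s,s,p,p)$ and $(t,t,q,q)$ in place of $(s,t,p,q)$.

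Fix frequencies for which these estimates hold. Then $\sqrt d\,\gamma_i^{(p)}(s)$ is a sum of independent, centered, bounded terms. It is sub-Gaussian with variance proxy $\frac2m\sum_j|\psi_{ij}^{(p)}(s)|^2=O(1)$, and likewise for $\sqrt d\,\gamma_i^{(q)}(t)$. Their products are sub-exponential and independent over $i$. By Bernstein's inequality, the inner product in (4) is within $O(\delta)$ of its mean except with probability $e^{-\Omega(d\delta^2)}$.

**Uniformity.** The derivatives of $F$ up to order three are polynomially bounded. The inner products are therefore polynomially Lipschitz in $s$, $t$ and the initial data of the geodesic. A sufficiently fine net of these parameters has logarithmic size $O(k\log d)$ for the sphere and $O(\sqrt d)$ for the circle. Both are $o(d\delta^2)$, so a union bound proves (4).

**Gaussian processes.** The mean is the same as for the sphere. The variables $\sqrt d\,\gamma_i^{(p)}(s)$ are Gaussian with bounded variance, so Bernstein's inequality applies directly. Each partial derivative of $g_i$ of order at most three is a Gaussian process with bounded variance and canonical metric $O(\|z-z'\|)$. By the Dudley and Borell–TIS inequalities, all of them are polynomially bounded on the ball of radius $R$, except with negligible probability. The same net argument applies. ∎

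**Lemma A.2.** *If (4) holds and $d$ is large, $G$ is an embedding. Its image has reach at least $1/\sqrt3-o(1)$ for the sphere and at least $1/\sqrt2-o(1)$ for the circle.*

*Proof.* Join two distinct latent codes by a geodesic of length $t\le D$. Put $w=1-\kappa(t)$ and $\beta=-\kappa'(t)/\nu$. Define the chord and its residual by
$$\Delta=\gamma(t)-\gamma(0),\qquad r=\Delta-\beta\gamma'(0).$$
If (4) held with $\eta=0$, their squared norms would be $2w$ and $2w-\kappa'(t)^2/\nu$.

For $t\ge1$, the errors in these two formulas are $O(\eta)$, because $\beta$ is bounded. For $t\le1$ we have $\beta=t+O(t^3)$ and
$$\Delta=\int_0^t\gamma'(s)\,ds,\qquad r=(t-\beta)\gamma'(0)+\int_0^t(t-s)\gamma''(s)\,ds.$$
Expanding the squared norms and using (4), the errors are $O(\eta t^2)$ and $O(\eta t^4)$. Since $w=\Omega(\min\{t^2,1\})$, we obtain, uniformly in $t$,
$$\|\Delta\|^2=2w(1+O(\eta)),\qquad\|r\|^2=2w-\kappa'(t)^2/\nu+O(\eta w^2).\tag{5}$$
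In particular, $F$ is injective. It is an immersion because $\|\gamma'\|^2\ge\nu-\eta$. Hence $G$ is an embedding.

**Sphere.** Here $t^2=-2\log(1-w)\ge2w+w^2$, so
$$2w-\kappa'(t)^2\le2w-(2w+w^2)(1-w)^2=3w^2-w^4.$$
Pixel $0$ contributes $\Delta_0=a(z_0(t)-z_0(0))$ to the chord. Since $\beta=t\kappa(t)$, its contribution to the residual is
$$r_0=\Delta_0-\beta az_0'(0)=w\Delta_0+\kappa(t)\big(\Delta_0-taz_0'(0)\big).$$
From $\|z''\|=1/R$ and $\kappa(t)t^2/2\le w$ we get $|r_0|\le w(|\Delta_0|+a/R)$. As $w\le1$,
$$\|r\|^2+r_0^2\le(3+o(1))w^2+2w\Delta_0^2\le\big(\tfrac34+o(1)\big)\big(\|\Delta\|^2+\Delta_0^2\big)^2.$$
The residual differs from the chord by a tangent vector, so this is (1) with $\tau=1/\sqrt3-o(1)$.

**Circle.** We claim that $2w-\kappa'^2/3\le2w^2$, or equivalently $\kappa'^2\ge6\kappa(1-\kappa)$. For $t\ge1$ this holds because $\kappa\le0$. For $u=t^2\le1$ it reads
$$u(3-u)^2\ge6(1-u)(e^{u/2}-1+u).$$
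Since $e^{u/2}\le1+u/2+u^2/4$, the right side is at most $u(9-\frac{15}2u-\frac32u^2)\le u(3-u)^2$. This proves the claim. Now (5) gives $\|r\|^2\le(\frac12+o(1))\|\Delta\|^4$, which is (1) with $\tau=1/\sqrt2-o(1)$. ∎

## B Proof of Theorem 1

We first show that the phases $\theta_{ij}=\langle\omega_{ij},z\rangle+b_{ij}\bmod2\pi$ are close to pseudorandom ones.

**Lemma B.1.** *Let $\zeta$ be any inverse polynomial in $d$ and $\lambda=\lceil d^{\epsilon/4}\rceil$. For both the sphere and the circle, there is an efficient randomized map from $dm$ pairs $(v,t)\in[0,1)^\lambda\times[0,1)$ to a triple $(W,z_0,\tilde\theta)$ with the following properties, up to negligible error in total variation.*

1. *If the pairs are LWE samples with sufficiently large $C$, the output can be coupled with a latent code $z$ so that $(W,z)$ has the law of the model and every $\tilde\theta_{ij}$ is within $\zeta$ of $\theta_{ij}$ modulo $2\pi$.*
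2. *If the pairs are uniform, $(W,z_0)$ has the law of the model, and the $\tilde\theta_{ij}$ are uniform and independent of each other and of $(W,z_0)$.*

*Proof.* Each pair $(v,t)$ produces one hidden unit, with a fresh uniform bias $b$.

**Sphere.** Draw $z_0$ from its marginal and a Haar matrix $U\in O(k)$. Both are shared by all units. Put
$$\sigma=\frac{\sqrt{R^2-z_0^2}}{2\pi\sqrt\lambda}.$$
Except with probability $e^{-\Omega(k)}$, we have $|z_0|\le R/2$ and hence $\sigma\ge d^{\Omega(1)}$.

For each unit, draw $Y\sim\mathcal N(0,\sigma^2I_k)$ conditioned on its first $\lambda$ coordinates being congruent to $v$ modulo $1$. This only requires sampling one-dimensional discrete Gaussians. By Poisson summation, $\mathcal N(0,\sigma^2)\bmod1$ is within $e^{-\Omega(\sigma^2)}$ of uniform. Up to negligible error, the vectors $Y/\sigma$ are therefore independent standard Gaussians, independent of $(s,U,z_0)$. With a fresh $g\sim\mathcal N(0,1)$, output
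$$\omega=(g,\,UY/\sigma),\qquad\tilde\theta=2\pi t+gz_0+b.$$

For property 1, pad $s$ with zeros to length $k$ and let $z=(z_0,2\pi\sigma Us)$. By rotation invariance, $z$ is uniform on $\mathcal Z$ and independent of $W$. Moreover, $\langle\omega,z\rangle\equiv gz_0+2\pi\langle v,s\rangle\pmod{2\pi}$. The phase error is thus at most $2\pi\lambda^{-C}$.

**Circle.** Let $q$ be a sufficiently large polynomial in $d$, and draw one shared $\phi\sim\mathrm{Unif}[0,1)$. For each unit, let
$$A=\sum_{l=1}^\lambda\lfloor qv_l\rfloor q^{\lambda-l},$$
which is uniform on $\{0,\dots,q^\lambda-1\}$.

Let $P$ be the law of the integer $L\omega/2\pi$ in the model. It satisfies $\sum_\ell|P(\ell+1)-P(\ell)|=O(1/L)$, and it can be sampled with error $O(1/L)$ by rounding a continuous variable. Draw $\ell'\sim P$ and set $\ell=q^\lambda\lfloor\ell'/q^\lambda\rfloor+A$. The law of $\ell$ is within $O(q^\lambda/L)$ of $P$, which is negligible. Output
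$$\omega=2\pi\ell/L,\qquad\tilde\theta=2\pi(t+\ell\phi)+b.$$

For property 1, let $S=\sum_ls_lq^{l-1}$ and $z=L(S/q^\lambda+\phi)\bmod L$. Then $z$ is uniform and independent of $W$, and
$$\omega z\equiv2\pi(AS/q^\lambda+\ell\phi)\pmod{2\pi}.$$
The fractional part of $Aq^{l-1}/q^\lambda$ is within $1/q$ of $v_l$. The phase error is thus at most $2\pi(\lambda^{-C}+\lambda/q)$.

In both cases, property 2 holds because each $\tilde\theta$ contains its own independent uniform summand $2\pi t$. ∎

**Proof of (a) and (b).** The embedding and the reach are given by Lemmas A.1 and A.2. The nearest-point projection $\Pi$ onto $\mathcal M$ is smooth near $\mathcal M$, and its derivative at $x\in\mathcal M$ is $\operatorname{proj}_{\mathcal T_x}$. Extend $x\mapsto\Pi(x)_0$ to the whole space by a smooth cutoff. This function equals $x_0$ on $\mathcal M$, and its gradient there is $\operatorname{proj}_{\mathcal T_x}e_0$. The gradient vanishes only where $z_0=\pm R$.

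Part (b) follows from $\mathbb Ez_0^2=R^2/(k+1)$.

**Proof of (c).** We prove (3) for both the sphere and the circle.

**Step 1: A bound on alignment that can be evaluated without the latent code.** For a unit vector $E$ and an array of phases $\theta$, define
$$u=aE_0e_0-\sqrt{\frac2{dm}}\sum_{i=1}^dE_i\sum_{j=1}^m\sin(\theta_{ij})\,\omega_{ij},\qquad Q=u^\top Hu.$$
Here $H=\operatorname{diag}(1/(1+a^2),1,\dots,1)$ for the sphere and $H=1/3$ for the circle.

For the true phases, $u=DG(z)^\top E$, where $DG$ is the Jacobian of formula (2). On the event (4), every vector $v$ tangent to $\mathcal Z$ at $z$ satisfies $\|DG(z)v\|^2\ge(1-\eta)v^\top H^{-1}v$. The Cauchy–Schwarz inequality gives
$$\operatorname{frac}_x(E)^2=\sup_v\frac{\langle u,v\rangle^2}{\|DG(z)v\|^2}\le\frac{\min\{Q,1\}}{1-\eta}.\tag{6}$$

Given $(W,z_0,\theta)$, we can compute an image from (2), round it, and run the method to obtain $E$. We can then compute
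$$V(W,z_0,\theta)=\min\{Q,1\}-\alpha^2E_0^2-\frac kd(1-E_0^2)\in[-1,1].$$
By (6), it suffices to show that $\mathbb EV\le o(k/d)$ for the true phases.

**Step 2: Independent phases.** Suppose that the phases are uniform and independent of each other and of $(W,z_0)$. Condition on $W$, $z_0$, all $\cos\theta_{ij}$ and the randomness of the method. This determines $E$, while the signs of the $\sin\theta_{ij}$ remain independent and uniform. All cross terms in $Q$ then have mean zero, so the conditional mean of $Q$ is
$$\alpha^2E_0^2+\frac1d\sum_{i=1}^dE_i^2B_i,\qquad B_i=\frac2m\sum_{j=1}^m\sin^2(\theta_{ij})\,\omega_{ij}^\top H\omega_{ij}.$$

Unconditionally, $B_i$ has mean $\mathbb E\,\omega^\top H\omega=(1+o(1))k$ and variance $O(k^2/m)$. By Chebyshev's inequality and a union bound, $\max_iB_i\le(1+d^{-1/2})\mathbb EB_1$ except with probability $O(d^{-3})$. Since $\sum_{i\ge1}E_i^2=1-E_0^2$, we conclude that $\mathbb EV\le o(k/d)$.

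**Step 3: Pseudorandom phases.** Apply Lemma B.1 to a list of pairs, and accept with probability $(1+V(W,z_0,\tilde\theta))/2$. This is an efficient test. By LWE and Step 2, we also have $\mathbb EV(W,z_0,\tilde\theta)\le o(k/d)$ when the pairs are LWE samples.

**Step 4: True phases.** Under the coupling of Lemma B.1, each sum $\sum_j\cos\theta_{ij}$ changes by at most $m\zeta$ when $\theta$ is replaced by $\tilde\theta$. Pixel $0$ does not change.

Fix $i\ge1$ and condition on $z$ and on all weights other than $b_{i1}$. The rounded pixel $i$ can change only if $\cos\theta_{i1}$ is within $m\zeta$ of one of $O(1/h)$ values. The cosine of a uniform angle lies in an interval of length $l$ with probability $O(\sqrt l)$. The two rounded images therefore agree except with probability $O(dh^{-1}\sqrt{m\zeta})$.

If they agree, the method returns the same $E$ when run with the same randomness. If all frequencies also have norm at most $3\sqrt d$, then $Q$ changes by at most $\zeta\operatorname{poly}(d)$. For a sufficiently small inverse polynomial $\zeta$, the two values of $\mathbb EV$ thus differ by $O(d^{-2})=o(k/d)$. This proves (3).

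**Proof of (d).** A random vector achieves $k/(d+1)$. For $E=e_0$, choose $v$ in (6) to be the projection of $e_0$ onto $z^\perp$. Then $\|v\|^2=v_0=1-z_0^2/R^2$, and on the event (4),
$$\operatorname{frac}_x(e_0)^2\ge\frac{a^2v_0^2}{a^2v_0^2+(1+\eta)v_0}\ge\frac{\alpha^2v_0}{1+\eta}.$$
Finally, $\mathbb Ev_0=k/(k+1)$. ∎

## C Proof of Theorem 2

Parts (a), (b) and (d) use no property of the decoder other than (4). The bound (6) also remains valid, now with
$$u=aE_0e_0+d^{-1/2}\sum_{i=1}^dE_i\nabla g_i(z).$$

Reveal the latent codes $z^1,\dots,z^n$ of the training images and the code $z$ of the test image to the method. Two independent codes have inner product above $R^2/2$ with probability at most $e^{-k/8}$. Since $n\le e^{k/20}$, all pairwise distances are at least $R\ge\sqrt k$, except with probability $O(e^{-k/40})$. Fix such codes.

For each $i$, consider the Gaussian vector
$$\big(g_i(z^1),\dots,g_i(z^n),\,g_i(z),\,\nabla g_i(z)\big).$$
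Its entries have variance $1$, and the entries of $(g_i(z),\nabla g_i(z))$ are uncorrelated. All other covariances are at most $\sqrt k\,e^{-k/2}$ in absolute value. The covariance matrix is thus within $(n+k+2)\sqrt k\,e^{-k/2}=e^{-\Omega(k)}$ of the identity in Frobenius norm.

By the formula for Gaussian relative entropy and Pinsker's inequality, we may replace all $d$ vectors by standard Gaussian ones at a negligible cost in total variation. After this replacement, the gradients are independent of everything that the method sees. Hence
$$\mathbb E[Q\mid E]=\alpha^2E_0^2+\frac{\operatorname{tr}H}{d}(1-E_0^2),\qquad\operatorname{tr}H\le k+1.$$
The variable $\min\{Q,1\}$ and the coordinate $E_0$ are bounded, so the resulting bound on $\mathbb E\min\{Q,1\}$ transfers to the original law. Now (6) gives (3). ∎

## D Proof of Theorem 3

**(i) implies (ii): The construction.** Let $\lambda=\lceil d^{\epsilon/4}\rceil$ and $N=d(k+1)\lambda$. One-way functions yield pseudorandom generators with any polynomial stretch [11]. We may therefore fix an efficient map $\Gamma:\{0,1\}^\lambda\to\{0,1\}^N$ whose output on a uniform seed is indistinguishable from uniform by polynomial-size circuits.

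For $\xi\in\{0,1\}^N$, define a matrix $A(\xi)\in\mathbb R^{d\times(k+1)}$ as follows. Split $\xi$ into $\lambda$-bit integers $j$, and turn each into the entry $d^{-1/2}\Phi^{-1}((j+\frac12)2^{-\lambda})$. Here $\Phi$ is the Gaussian distribution function. For uniform $\xi$, the entries of $\sqrt d\,A(\xi)$ are independent, symmetric and uniformly sub-Gaussian, with variance $1+o(1)$.

A $d\times l$ matrix with independent, centered, uniformly sub-Gaussian entries of unit variance has all singular values in $\sqrt d\pm O(\sqrt l+t)$ with probability at least $1-2e^{-t^2}$ [26, Theorem 4.6.1]. Hence there is $\delta=o(1)$ such that, for independent uniform $\xi$ and $\xi'$,
$$\text{all singular values of }[A(\xi)\ \ A(\xi')]\text{ lie in }[1-\delta,1+\delta]\tag{7}$$
except with probability $2e^{-3\lambda}$.

Let $T$ be a uniformly random invertible affine map of $\mathbb F_2^N$. It sends any two distinct strings to a uniform pair of distinct strings. The range of $\Gamma$ contains at most $4^\lambda$ pairs, and $4^\lambda\cdot4e^{-3\lambda}<1$. We can thus fix $T$ such that (7) holds for all distinct $\xi,\xi'$ in the range $\Xi$ of $T\circ\Gamma$. Because $T$ is an efficient bijection, $T\circ\Gamma$ is still pseudorandom. Define
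$$\mathcal M=\frac1{1+\delta}\bigcup_{\xi\in\Xi}A(\xi)\,\mathbb S^k,\qquad x=\frac{A(T\Gamma(s))\,u}{1+\delta},$$
where $s\in\{0,1\}^\lambda$ and $u\in\mathbb S^k$ are uniform. By (7), $\mathcal M$ is a disjoint union of embedded spheres in the unit ball.

**The reach.** We check (1) before dividing by $1+\delta$. Let $x=Au$ and $x'=Au'$ lie on the same component. The component of $u'-u$ along $u$ has length $\|u'-u\|^2/2$, so
$$\operatorname{dist}(x'-x,\mathcal T_x)\le\frac{1+\delta}{2(1-\delta)^2}\|x'-x\|^2.$$
For points on different components, (7) gives $\|x'-x\|\ge\sqrt2(1-\delta)$. Therefore
$$\operatorname{dist}(x'-x,\mathcal T_x)\le\|x'-x\|\le\frac{\|x'-x\|^2}{\sqrt2(1-\delta)}.$$
The reach is thus at least $1/\sqrt2-o(1)$.

**The alignment.** First let $\xi$ be uniform. By the quantile coupling, $A(\xi)$ is within negligible distance of a matrix $A$ with independent $\mathcal N(0,1/d)$ entries, except with negligible probability. The coordinates of $Au$ are Gaussian. They avoid negligible neighborhoods of the rounding boundaries, and $A$ is well conditioned, except with negligible probability. Replacing $A(\xi)$ by $A$ therefore changes the expected squared alignment negligibly.

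Given $u$, the space $A(u^\perp)$ is a uniformly random $k$-dimensional subspace, and it is independent of $Au$. Every nonzero function of $Au$ thus has expected squared fraction exactly $k/d$ in this subspace.

Given $\xi$ and $u$, both the alignment of a polynomial-size circuit and the distance to the rounding boundaries can be approximated efficiently with exponentially small error. By pseudorandomness, both conclusions carry over from uniform $\xi$ to $\xi=T\Gamma(s)$ with negligible error. This proves the bound in (ii).

Finally, the distribution is efficiently generated. The sampler takes $s$ and a sufficiently fine discretization of $u$. It returns the rounded image together with the normalized vector $A(T\Gamma(s))v$ for some unit vector $v\perp u$.

**(ii) implies (i).** Let $\varphi$ map the input of the sampler to its first output. Suppose that a polynomial-size circuit inverts $\varphi$ with probability at least $1/2$ for infinitely many $d$. Given $\hat x$, run this circuit, feed the result to the sampler, and return the second output.

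If the inversion succeeds, the returned vector is within $1/d$ of a unit tangent vector at a point $x'\in\mathcal M$ with $\|x'-x\|\le2/d$. On a manifold with reach at least $\tau$, the largest angle $\vartheta$ between $\mathcal T_x$ and $\mathcal T_{x'}$ satisfies $\sin(\vartheta/2)\le\|x'-x\|/(2\tau)$ [3]. The method therefore achieves $\mathbb E\operatorname{frac}_x(E)^2\ge1/2-o(1)$ for infinitely many $d$, which contradicts (ii).

Thus $\varphi$ is weakly one-way. By Yao's amplification theorem [27], weakly one-way functions yield one-way functions. ∎

## E Proof of Theorem 4

**Proof of (a).** Rounding moves each image by at most $d^{-3/2}$. For fixed $n$, all training images are at distance at least $1/d$ from $x$ with probability $1-o(1)$. Rounding then changes the length and the direction of every chord by $o(1)$, so we may work with exact chords.

By (1), distinct points $x,x'\in\mathcal M$ satisfy
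$$\operatorname{frac}_x(x'-x)^2\ge1-\frac{\|x'-x\|^2}{4\tau^2}.\tag{8}$$
For independent images in the unit ball, $\mathbb E\|x'-x\|^2=2\mathbb E\|x\|^2-2\|\mathbb Ex\|^2\le2$. This proves the claim for $n=1$.

For the second claim, we bound the covering number of $\mathcal M$ independently of $d$. Let $r^2=1+2\tau^2$, so that $2<r^2<4\tau^2$. We use the classical packing argument of Rankin [21]. If $N$ points of the unit ball have pairwise distances at least $r$, then
$$N(N-1)r^2\le\sum_{i,j}\|x^i-x^j\|^2\le2N^2,$$
and so $N\le r^2/(r^2-2)$. Hence $\mathcal M$ is covered by at most this many Euclidean balls of radius $r$ with centers on $\mathcal M$.

Two points of $\mathcal M$ at Euclidean distance $l<2\tau$ have geodesic distance at most $2\tau\arcsin(l/2\tau)\le\pi\tau$ [3]. The same centers therefore give a cover by geodesic balls of radius $\pi\tau$.

By (1), the second fundamental form has norm at most $1/\tau$. The Gauss equation then bounds the sectional curvatures below by $-2/\tau^2$. By Bishop–Gromov volume comparison, each geodesic ball of radius $\pi\tau$ is covered by a number of sets of diameter $\sqrt\delta$ that depends only on $k$, $\tau$ and $\delta$. For $k=1$ this is immediate.

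We obtain a partition of $\mathcal M$ into $N'=N'(k,\tau,\delta)$ cells of diameter at most $\sqrt\delta$. Let $p_l$ be their probabilities. The cell of $x$ contains no training image with probability $\sum_lp_l(1-p_l)^n\le N'/n$. Otherwise, (8) gives a squared alignment of at least $1-\delta/2$. It suffices to take $n=\lceil2N'/\delta\rceil$.

**Proof of (b).** Use the distribution of Appendix D. It is spread out, because $u$ is uniform on $\mathbb S^k$ and every $A(\xi)$ with $\xi\in\Xi$ is a near-isometry.

**Proof of (c).** Use the circle decoder of Appendix A, multiplied by a constant strictly between $\sqrt2\tau$ and $1$. By (4) and Lemma A.2, except with negligible probability, its image is a connected curve in the unit ball with reach at least $\tau$. The distribution is spread out by (5).

The scaling does not change the tangent spaces, and it only rescales $h$ by a constant. The proof of (3) in Appendix B therefore applies with $\alpha=0$ and $k=1$, and it gives $\mathbb E\operatorname{frac}_x(E)^2\le(1+o(1))/d$. ∎
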